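# Maximal couplings for weight harmonization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight harmonization bounds the $f$-divergence between a Markov chain and its target by running $M$ coupled copies of the chain and averaging their importance weights when they meet. The classical coupling inequality is attained, at all times at once, by a maximal coupling. We ask whether the harmonization bound can be attained too. For every Markov kernel it can, in the limit $M\to\infty$, uniformly in time and simultaneously for all initially finite divergences. For bounded weights, the best worst-case gap is of order $1/\log M$ for the chi-squared, Kullback–Leibler and Hellinger divergences. For total variation it is exactly $L/(4M)$, where $L<2M$ is the range of the weights. We then consider schemes that can be run step by step. If neighbouring chains meet with probability at least $p$, pairing neighbours recovers the chi-squared divergence, for large $M$, with a mean delay of at most $2/p$ iterations, whatever the mixing time. No pairing rule can guarantee less than two. On a Gaussian autoregression this rule needs polynomially many chains, while every coupling that keeps chains together needs exponentially many.

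## 1. Introduction

### 1.1. Coupling inequalities and their sharpness

Let $K$ be a Markov kernel with invariant distribution $\pi$, and let $\mu_t=\mu_0K^t$. Suppose that two chains, started from $\mu_0$ and $\pi$, agree from a random time $\tau\in\{0,1,\dots,\infty\}$ onwards. Then $\mathrm{TV}(\pi,\mu_t)\le\mathbb P(\tau>t)$. Inequalities of this kind underlie the convergence diagnostics of Johnson (1996) and Biswas et al. (2019). The inequality itself loses nothing: for every kernel on a Polish space, the two chains and $\tau$ can be constructed so that

$$\mathbb P(\tau>t)=\mathrm{TV}(\pi,\mu_t)\qquad\text{for all }t\ge0.\tag{1}$$

This is the maximal coupling theorem (Griffeath, 1975; Pitman, 1976; Goldstein, 1979; see Thorisson, 2000, for general spaces).

Corenflos and Dau (2025) found a coupling inequality for all $f$-divergences. They start $M$ chains from $\mu_0$, give each its importance weight, and run them in coupled pairs. Two partners that meet average their weights and then receive new partners at random. The dispersion of these *harmonized* weights bounds $D_f(\pi\|\mu_t)$ from above.

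In their experiments the bound is conservative. They attribute this to the pairwise interactions rather than to harmonization itself, and they bound the improvement that one round of pairs can bring. Phan et al. (2026) obtain tighter numerical bounds by coupling larger groups, with couplings designed to leave few distinct states. Neither work determines how small the gap can be made.

We therefore ask the question that (1) answers for the classical inequality: *is there a maximal coupling for weight harmonization?*

### 1.2. Contributions

We first allow arbitrary couplings. Theorem 4.1 gives, for every kernel, couplings whose gap tends to zero uniformly in time. The chi-squared gap is at most $2\chi^2(\pi\|\mu_0)/\log_2M$. Theorem 4.3 shows that this is optimal up to a constant, already for Gibbs samplers on finite sets. Total variation is an exception, with a gap of order $1/M$ and an explicit sharp constant (Theorem 4.6).

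We then turn to algorithms. We change the original method only in the choice of partners, by pairing chains that are close to each other. The resulting bound trails the truth by a geometric number of iterations whose mean does not depend on the mixing time (Theorem 4.7). Theorem 4.9 gives a matching lower bound over all pairing rules. It also shows that groups of any fixed size improve the worst-case delay by less than one iteration.

Section 2 defines harmonization schemes, and Section 3 describes the two constructions. Section 4 states the results. Section 5 compares the methods on a Gaussian example, and Section 6 discusses limitations. Proofs are in the Supplement.

### 1.3. Notations and assumptions

The state space is Polish, $\pi K=\pi$, and $\mu_0$ and $\pi$ are mutually absolutely continuous. We write $(X_t)$ for a chain with initial law $\mu_0$ and kernel $K$, and $\psi_t=\mathrm d\pi/\mathrm d\mu_t$. Invariance gives $\mathbb E[\psi_s(X_s)\mid X_t]=\psi_t(X_t)$ for $s\le t$.

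For a convex $f$ on $(0,\infty)$ with $f(1)=0$, let $D_f(\pi\|\mu_t)=\mathbb E f(\psi_t(X_t))$. The choices $|u-1|/2$, $u\log u$ and $(u-1)^2$ give the total variation (TV), Kullback–Leibler (KL) and chi-squared divergences. We set

$$\chi_t^2=\chi^2(\pi\|\mu_t),\qquad \Delta_t=\chi^2_{t-1}-\chi^2_t\ge0 .$$

Superscripts label chains. The index $I$ is uniform on $\{1,\dots,M\}$ and independent of everything else. The standard normal distribution function is $\Phi$.

## 2. Harmonization schemes and their gap

### 2.1. Schemes

**Definition 2.1.** A *scheme* with $M$ chains consists of

- jointly defined trajectories $X^1,\dots,X^M$, each distributed as $X$;
- random partitions $\mathcal C_t$ of $\{1,\dots,M\}$ into *clusters*, for $t\ge1$, such that the chains of a cluster of $\mathcal C_t$ are in the same state at time $t$.

The weights start from $w_0^i=\psi_0(X_0^i)$, and $w_t^i$ is the average of the $w_{t-1}^j$ over the cluster of $\mathcal C_t$ containing $i$. We require

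$$\mathbb E[w_t^I\mid X_t^I]=\psi_t(X_t^I)\qquad\text{for all }t.\tag{2}$$

We let $\mathcal C_0$ be the partition into singletons. Condition (2) is automatic for two families.

A scheme is *coalescing* if each cluster of $\mathcal C_t$ lies in a cluster of $\mathcal C_{t+1}$. Then $\sum_iw_t^i\varphi(X_t^i)=\sum_iw_0^i\varphi(X_t^i)$ for every bounded $\varphi$, which gives (2). This family contains the usual grand couplings. Like the coupling in (1), its members may look into the future.

A scheme is *sequential with groups of size $m$* if it is adapted to a filtration $(\mathcal F_t)$ such that

- each $X_{t+1}^i$ has law $K(X_t^i,\cdot)$ given $\mathcal F_t$;
- $\mathcal C_{t+1}$ refines an $\mathcal F_t$-measurable partition into groups of at most $m$ chains.

Here (2) follows by induction from

$$\mathbb E\Big[\sum_iw^i_{t+1}\varphi(X^i_{t+1})\,\Big|\,\mathcal F_t\Big]=\sum_iw_t^i\,K\varphi(X_t^i),$$

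as in Corenflos and Dau (2025). Their algorithm has $m=2$, and that of Phan et al. (2026) allows larger $m$. Our definition lets the groups and couplings depend on all past states and weights.

### 2.2. The gap

When $D_f(\pi\|\mu_0)<\infty$, the expected bound and its gap are

$$H_f(t)=\mathbb E\Big[\frac1M\sum_{i=1}^Mf(w_t^i)\Big],\qquad G_f(t)=H_f(t)-D_f(\pi\|\mu_t).$$

We drop the subscript for the chi-squared divergence.

**Lemma 2.2.** *Every scheme has the following properties.*

1. $D_f(\pi\|\mu_t)\le H_f(t)\le D_f(\pi\|\mu_0)$.
2. *If $\chi_0^2<\infty$, then $G(t)=\mathbb E\{w_t^I-\psi_t(X_t^I)\}^2$. Moreover $G_{\rm TV}(t)\le G(t)^{1/2}/2$ and $G_{\rm KL}(t)\le G(t)^{1/2}$.*
3. *If $\psi_0$ takes values in a compact interval on which $c\le f''\le C$, then $cG(t)/2\le G_f(t)\le CG(t)/2$.*

The first property is the harmonization inequality of Corenflos and Dau (2025, Section 4.3). The second says that the chi-squared gap is also the mean squared error of the weights as estimates of $\mathrm d\pi/\mathrm d\mu_t$.

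*Remark.* In practice $\psi_0$ is known up to a constant, and the weights are divided by their mean $\bar w$, which does not change with time. We use the exact normalization because it gives an upper bound at every $M$. The factor $\bar w$ is close to one in the cases of interest. For independent starting points, $\mathbb E(\bar w-1)^2=\chi_0^2/M$. In general $\mathbb E(\bar w-1)^2\le\inf_tH(t)$, which is at most $\sup_tG(t)$ if $\chi_t^2\to0$.

## 3. Two constructions

### 3.1. Branching backward in time

Let $B_t(y,\cdot)$ be the law of $X_{t-1}$ given $X_t=y$. Since $\psi_t=B_t\psi_{t-1}$, a weight at $y$ should be an average over several plausible pasts of $y$. We arrange this by growing the pasts as a tree.

**Algorithm 1 (Backward tree).** The input is a sequence of positive integers $b_1,b_2,\dots$, equal to $1$ after some time $T$.

1. Draw a root at level $T$ from $\mu_T$, and continue it forward in time with $K$.
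2. For $t=T,\dots,1$, give each node at level $t$, in state $y$, $b_t$ children at level $t-1$. Draw their states independently from $B_t(y,\cdot)$.
3. Take one chain for each leaf. It follows the path to the root and then the forward continuation.
4. Let $\mathcal C_t$ group the leaves by their ancestor at level $t$. After time $T$ there is a single cluster.

The time reversal of a Markov chain is Markov with kernels $B_t$, so each chain has the right law. This is a coalescing scheme with $\prod_tb_t$ chains. Like the coupling in (1), it serves as an existence proof, since $B_t$ is usually intractable.

Averaging over several backward draws is the mechanism of the PaRIS smoother (Olsson and Westerborn, 2017; see also Dau and Chopin, 2023). Corenflos and Dau (2025, Section 6.3) suggest backward simulation as an offline correction of their weights. Here the backward draws define the coupling, and the problem is to ration the branchings.

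### 3.2. Pairing neighbours

The second construction needs only a coupling $\bar K$ of $K$ with itself.

**Assumption 1.** There are $p>0$ and a countable measurable partition of the state space into *cells* such that, under $\bar K$, two chains in the same cell meet at the next step with probability at least $p$.

**Algorithm 2 (Neighbour pairing).** Draw $X_0^1,\dots,X_0^M$ independently from $\mu_0$. At each iteration:

1. In each cell, pair the chains uniformly at random, leaving one out if their number is odd.
2. Move each pair with $\bar K$ and each unpaired chain with $K$, all independently.
3. Average the weights of each pair that has met.

This is a sequential scheme with $m=2$. Averaging random pairs within spatial cells is familiar from particle models of mixing that go back to Curl (1963). Here the average is taken only on an exact meeting, which preserves (2).

Assumption 1 is a form of the close coupling condition used in conductance arguments (see Andrieu et al., 2024). It does not require the chain to mix. On a countable space it holds with singleton cells and $p=1$.

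It also holds for a Gaussian random-walk Metropolis kernel whose acceptance rate is everywhere at least $\alpha>0$. Couple the proposals maximally and share the acceptance variable. A common proposal accepted from the point of higher density is then accepted from the other point, so small enough cubes give $p=\alpha/2$.

## 4. Theoretical results

### 4.1. A maximal coupling theorem

**Theorem 4.1 (Maximal harmonization).** *Let $M=2^k$ with $k\ge1$.*

1. *If $\chi_0^2<\infty$, there is a coalescing scheme with $M$ chains such that*
$$\sup_{t\ge0}G(t)\le\frac{2\chi_0^2}{k+2}.$$
2. *Without any moment condition, there are coalescing schemes, one for each $k$, such that $\sup_tG_f(t)\to0$ as $k\to\infty$ for every $f$ with $D_f(\pi\|\mu_0)<\infty$. For fixed $\mu_0$, $\pi$ and $f$, the convergence is uniform over kernels.*

No ergodicity or regularity is assumed. For the Kullback–Leibler divergence, the dependence on $\chi_0^2$ can be made logarithmic.

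**Proposition 4.2.** *If $0<\chi_0^2<\infty$ and $\varepsilon>0$, there is a coalescing scheme with $\sup_tG_{\rm KL}(t)\le\varepsilon$ and*

$$\log M\le\frac{2\,\mathrm{KL}(\pi\|\mu_0)}{\varepsilon}\,\log\Big\lceil\frac{4\chi_0^2}{\varepsilon^2}\Big\rceil .$$

### 4.2. The logarithmic rate is optimal

A single prescribed time $t$ is easy to handle. Algorithm 1 with $b_t=M$ and no other branching gives $G(t)=(\chi_0^2-\chi_t^2)/M$, by (3) below. In (1), passing from one time to all times costs nothing. For harmonization it can cost exponentially many chains.

**Theorem 4.3 (Lower bound for all schemes).** *For every $k\ge1$ there is a reversible Gibbs sampler on a finite set, with $1/2\le\psi_0\le3/2$ and $\chi_0^2\ge1/64$, such that every scheme with $M\le2^k$ chains has*

$$\sup_{t\ge0}G(t)\ge\frac{\chi_0^2}{33k}.$$

Combining Theorems 4.1 and 4.3 with Lemma 2.2 gives the optimal rate for all the usual smooth divergences, including Hellinger and both directions of Kullback–Leibler.

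**Corollary 4.4.** *Let $f''$ be continuous and positive on $[1/2,3/2]$. There are constants $c_f,C_f>0$ such that, for $M=2,4,8,\dots$,*

$$\frac{c_f}{\log M}\ \le\ \sup_{(K,\mu_0,\pi)}\ \inf_{\text{schemes}}\ \sup_{t\ge0}\,G_f(t)\ \le\ \frac{C_f}{\log M}.$$

*The outer supremum is over chains with $1/2\le\psi_0\le3/2$, and the infimum is over schemes with $M$ chains.*

For coalescing schemes there is also a lower bound that applies to each individual chain.

**Proposition 4.5 (Cost of coalescence).** *Let $\chi_0^2<\infty$, fix times $t_0<\dots<t_n$, and put $Z_j=\psi_{t_{j-1}}(X_{t_{j-1}})-\psi_{t_j}(X_{t_j})$. A coalescing scheme with $G(t_j)\le\varepsilon$ for all $j$ must have*

$$\log_2M\ge\sum_{j=1}^n\frac{(\mathbb E|Z_j|-2\sqrt\varepsilon)_+^2}{4\,\mathbb EZ_j^2},$$

*where $0/0=0$.*

Thus each stretch of time over which $\psi_t(X_t)$ typically moves by a large multiple of $\sqrt\varepsilon$ multiplies the number of chains required by a constant.

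### 4.3. Total variation

**Theorem 4.6 (Total variation).** *If $\psi_0$ takes values in an interval of length $L$, then for every $M$ there is a coalescing scheme with*

$$\sup_{t\ge0}G_{\rm TV}(t)\le\frac{L}{4M}.$$

*If $0<L<2M$, there is such a chain, on two states, for which no scheme does better.*

### 4.4. The delay of neighbour pairing

Let $\Gamma$ be geometric on $\{1,2,\dots\}$ with mean $2/p$. The true divergence, delayed by $\Gamma$ iterations, is

$$\bar\chi_t^2=\mathbb E\,\chi^2_{(t-\Gamma)_+}=\chi_t^2+\sum_{s=1}^t(1-p/2)^{t-s}\Delta_s .$$

**Theorem 4.7 (Neighbour pairing).** *Suppose that Assumption 1 holds and $\chi_0^2<\infty$. For all $M$, $t$ and $L>0$, Algorithm 2 satisfies*

$$H(t)^{1/2}\le(\bar\chi_t^2)^{1/2}+L\,\kappa_{M,t}^{1/2}+2\,\|(\psi_0-L)_+\|_{L^2(\mu_0)},$$

*where $\kappa_{M,t}=\max_{s\le t}\sum_A\min\{\mu_s(A),8/M\}$ and the sum is over cells. In particular,*

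$$\limsup_{M\to\infty}G(t)\le\sum_{s=1}^t(1-p/2)^{t-s}\Delta_s\le\frac2p\max_s\Delta_s .$$

With bounded weights and $n$ cells, the error term is at most $L(8n/M)^{1/2}$, uniformly in time. The limiting gap involves only the progress made in single steps, so it is small for chains that converge gradually. Lemma 2.2 transfers the bound to other divergences.

Bounding $\chi^2_{(t-\Gamma)_+}$ by $\lambda^{-\Gamma}\chi_t^2$ gives a relative version.

**Corollary 4.8.** *Suppose in addition that $\chi_s^2\ge\lambda\chi^2_{s-1}$ for all $s$, with $1-p/2<\lambda\le1$. Then, for every $t$,*

$$\chi_t^2\le\limsup_{M\to\infty}H(t)\le\frac{p}{p-2(1-\lambda)}\,\chi_t^2 .$$

### 4.5. Optimality of the delay

**Theorem 4.9 (Lower bound for sequential schemes).** *Fix $m\ge2$, $\eta>0$ and $d_1,\dots,d_T\ge0$. There is a chain on a finite set, with $\mu_T=\pi$ and $|\Delta_s-d_s|\le\eta$ for $s\le T$, on which every sequential scheme with groups of size $m$ satisfies*

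$$G(t)\ge\sum_{s=1}^tm^{-(t-s)}\Delta_s-\eta\qquad\text{for all }t\text{ and all }M.$$

On a finite set Algorithm 2 can be run with $p=1$. For $m=2$, Theorems 4.7 and 4.9 then match term by term, for every prescribed convergence profile. The best guarantee for pairs is therefore a geometric delay of mean two. For groups of size $m$, the lower bound is a geometric delay of mean $m/(m-1)>1$.

## 5. Illustration on a tractable system

Take the autoregressive kernel $K(x,\cdot)=\mathcal N(\rho x,1-\rho^2)$ used by Corenflos and Dau (2025, Section 5.1). We work in one dimension, with $\pi=\mathcal N(0,1)$ and $\mu_0=\mathcal N(1,1)$, so that $\chi_t^2=\exp(\rho^{2t})-1$.

**Proposition 5.1.** *Let $\rho=(1-\varepsilon/20)^{1/2}$. There are constants $c,C>0$ such that the following hold for all small $\varepsilon$.*

1. *The algorithm of Corenflos and Dau has $H(t)\ge c\rho^t$ for all $t$, and $\sup_tG(t)\ge c$, whatever $M$ and $\bar K$.*
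2. *The least number of chains with which a coalescing scheme achieves $\sup_tG(t)\le\varepsilon$ lies between $e^{c/\varepsilon}$ and $e^{C/\varepsilon}$.*
3. *Algorithm 2, with the reflection maximal coupling and intervals of length $(1-\rho^2)^{1/2}$ as cells, achieves $\sup_tG(t)\le\varepsilon$ for every $M\ge\varepsilon^{-3}$.*

The original algorithm keeps distant chains paired until they meet, and its bound decays at no more than half the true exponential rate. Coalescing schemes keep chains together after they meet, and they need exponentially many. Neighbour pairing avoids both losses.

Since $(e^u-1)/u^2$ decreases on $(0,1]$, Corollary 4.8 also applies with $\lambda=\rho^4$. The large-$M$ relative error of Algorithm 2 is thus $O(\varepsilon)$ at all times.

## 6. Discussion

### 6.1. Summary

The harmonization inequality is asymptotically sharp for every Markov chain. At finite $M$ it has a loss that no coupling removes: in the worst case, of order $1/\log M$ for smooth divergences and $1/M$ for total variation.

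For algorithms, the choice of partner can matter far more than the size of the groups. It also matters that chains separate after meeting. In (1) nothing is gained by separating them, whereas in Proposition 5.1 the gain is exponential.

### 6.2. Dimension

The number of cells in Algorithm 2 typically grows at least exponentially with the dimension. An exponential cost is unavoidable for sequential schemes with independent starting points.

To see this, run the example of Section 5 in $\mathbb R^d$, shifting only the first coordinate, so that $\chi_t^2$ is unchanged. By the coupling inequality, two given chains meet by time $t$ with probability at most

$$\mathbb E\exp\big(-\rho^{2t}|X_0^1-X_0^2|^2/8\big)=(1+\rho^{2t}/2)^{-d/2}.$$

If $M$ is much smaller than the inverse of this number, most chains still carry their initial weights at time $t$.

### 6.3. Remaining questions

The constants in Theorems 4.1 and 4.3 differ by a factor of up to 66, and we do not know the sharp one. We also do not know whether the logarithmic factor in Proposition 4.2 is needed. We have not tested Algorithm 2 numerically.

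---

# Supplementary material

## A. Proof of Lemma 2.2 (Properties of the gap)

In part 1, the first inequality is Jensen's inequality applied to (2). The second holds because averaging cannot increase $\sum_if(w^i)$.

For part 2, write $w=w_t^I$, $\psi=\psi_t(X_t^I)$ and $s^2=\operatorname{Var}(w\mid X_t^I)$. By (2), $G(t)=\mathbb Es^2=\mathbb E(w-\psi)^2$. The triangle inequality gives $G_{\rm TV}(t)\le\mathbb E|w-\psi|/2$. Jensen's inequality, under the conditional law tilted by $w/\psi$, gives

$$\mathbb E[w\log(w/\psi)\mid X_t^I]\le\psi\log(1+s^2/\psi^2)\le s,$$

because $\log(1+x^2)\le x$ for $x\ge0$. The left side has expectation $G_{\rm KL}(t)$. The Cauchy–Schwarz inequality completes both bounds.

For part 3, both $w$ and $\psi$ lie in the given interval. Apply the first inequality of part 1 to $f(u)-c(u-1)^2/2$ and to $C(u-1)^2/2-f(u)$, which are convex there. ∎

## B. Proofs of Theorem 4.1 and Proposition 4.2 (Maximal harmonization)

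For $\phi\in L^2(\mu_0)$, put $\phi_t(y)=\mathbb E[\phi(X_0)\mid X_t=y]$. Let $v_t^i$ be obtained by harmonizing the initial values $\phi(X_0^i)$, and let $g_t=\mathbb E\{v_t^I-\phi_t(X_t^I)\}^2$.

**Lemma B.1.** *There is a coalescing scheme with $2^k$ chains such that $\sup_tg_t\le2\operatorname{Var}_{\mu_0}(\phi)/(k+2)$.*

*Proof.* We may assume that the variance is positive. The numbers $\delta_t=\mu_{t-1}(\phi_{t-1}^2)-\mu_t(\phi_t^2)$ are nonnegative and sum to at most $\operatorname{Var}_{\mu_0}(\phi)$. In a coalescing scheme $\mathbb E[v_t^I\mid X_t^I]=\phi_t(X_t^I)$, so $g_t=\mathbb E(v_t^I)^2-\mu_t(\phi_t^2)$.

Use Algorithm 1. The value of a node at level $t$ is the mean of the values of its $b_t$ children. Given the state $y$ of the node, these are independent and identically distributed with mean $\phi_t(y)$. Their conditional variance has expectation $\mathbb E(v_{t-1}^I)^2-\mu_t(\phi_t^2)=g_{t-1}+\delta_t$. Hence

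$$g_0=0,\qquad g_t=\frac{g_{t-1}+\delta_t}{b_t}.\tag{3}$$

This also holds after the root, where $b_t=1$ and the values do not change.

Let $\varepsilon=2\operatorname{Var}_{\mu_0}(\phi)/(k+2)$. Choose $b_t$ recursively by halving $g_{t-1}+\delta_t$ until it is at most $\varepsilon$. Each halving removes more than $\varepsilon/2$ and leaves more than $\varepsilon/2$. If an $r$th halving ever takes place, then

$$(r+1)\varepsilon/2<\sum_t\delta_t\le(k+2)\varepsilon/2,$$

so $r\le k$. Thus $b_t=1$ eventually, and $\prod_tb_t$ divides $2^k$. Duplicating all chains equally brings their number to $2^k$ without changing $g_t$. ∎

*Proof of Theorem 4.1.* Part 1 is Lemma B.1 with $\phi=\psi_0$.

For part 2, take $\phi=\min(\psi_0,\sqrt k)$, whose variance is at most $\sqrt k$. Harmonization is linear, positive and preserves means. Therefore, for all $t$,

$$\mathbb E|w_t^I-\psi_t(X_t^I)|\le\eta_k:=\Big(\frac{2\sqrt k}{k+2}\Big)^{1/2}+2\,\mu_0\{(\psi_0-\sqrt k)_+\},$$

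and $\eta_k\to0$.

Subtracting a supporting line at $1$, we may assume that $f\ge0$. For $R>1$, let $f_R$ agree with $f$ on $[1/R,R]$ and continue along supporting lines outside that interval. Then $f_R$ is Lipschitz. The remainder $r_R=f-f_R$ is convex, lies between $0$ and $f$, and tends to zero pointwise. By Lemma 2.2,

$$\sup_tG_f(t)\le\operatorname{Lip}(f_R)\,\eta_k+\mathbb E\,r_R(\psi_0(X_0)).$$

The right side does not involve $K$. Let $k\to\infty$, and then let $R\to\infty$ using dominated convergence. ∎

*Proof of Proposition 4.2.* In Algorithm 1, the law of $(X_t^I,w_t^I)$ depends on the input only through $b_1,\dots,b_t$, so these can be chosen recursively. Take $b_t=1$ if this gives $G_{\rm KL}(t)\le\varepsilon$. Otherwise take $b_t=b:=\lceil4\chi_0^2/\varepsilon^2\rceil$.

In the second case, (3) gives $G(t)\le\chi_0^2/b$, so $G_{\rm KL}(t)\le\varepsilon/2$ by Lemma 2.2. The choice $b_t=1$ would have left $H_{\rm KL}$ unchanged, with a gap above $\varepsilon$. Hence $H_{\rm KL}(t)<H_{\rm KL}(t-1)-\varepsilon/2$.

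The sequence $H_{\rm KL}$ is nonincreasing and nonnegative, and it starts at $\mathrm{KL}(\pi\|\mu_0)$. The second case therefore occurs at most $2\,\mathrm{KL}(\pi\|\mu_0)/\varepsilon$ times, and each occurrence multiplies $M$ by $b$. ∎

## C. Proof of Theorem 4.3 (Lower bound for all schemes)

We build a sampler that forgets $4k$ bits one at a time. Tracking $\psi_t$ closely would require most of these bits to vary across the chains, but the choice of a chain carries at most $k$ bits of entropy.

**Step 1: the target.** Let $n=4k$ and $a=(32n)^{-1/2}<1/4$. Let $\mu_0$ be uniform on $\{-1,1\}^n$, and define

$$S_j(x)=a(x_1+\dots+x_j),\qquad\sigma=n\wedge\min\{j:|S_j|\ge1/4\},\qquad N_j=1+S_{j\wedge\sigma}.$$

Under $\mu_0$, $(N_j)$ is a martingale with values in $[1/2,3/2]$. Set $\pi=N_n\mu_0$. Kolmogorov's inequality gives $\mu_0(\sigma<n)\le16na^2=1/2$, so

$$\chi_0^2=a^2\,\mathbb E\sigma\ge2ka^2=1/64.\tag{4}$$

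**Step 2: an entropy bound.** Let $X_0^1,\dots,X_0^M$ have any joint law with marginals $\mu_0$. Put

$$\xi=X_0^I,\qquad\mathcal G_j=\sigma(X_0^1,\dots,X_0^M,\xi_1,\dots,\xi_j),\qquad e_j=\mathbb E[w_0^I\mid\mathcal G_j]-N_j(\xi).$$

The conditional expectation here is the mean initial weight of the chains whose first $j$ coordinates agree with those of $\xi$. With $\beta_j=\mathbb E[\xi_j\mid\mathcal G_{j-1}]$ and $\sigma=\sigma(\xi)$,

$$e_{j-1}-\mathbb E[e_j\mid\mathcal G_{j-1}]=a\beta_j\mathbf 1\{j\le\sigma\}.$$

Let $e_*=\max_{0\le j\le n}\mathbb Ee_j^2$. Taking second moments gives

$$4e_*\ge a^2\,\mathbb E[\beta_j^2\mathbf 1\{j\le\sigma\}]\ge a^2\{\mathbb P(j\le\sigma)-\mathbb E(1-\beta_j^2)\}.$$

A Bernoulli variable with parameter $q$ has at least $4q(1-q)$ bits of entropy. Thus $\mathbb E(1-\beta_j^2)$ is at most the conditional entropy of $\xi_j$ given $\mathcal G_{j-1}$. By the chain rule, these entropies sum to that of $\xi$ given $\mathcal G_0$, which is at most $\log_2M\le k$. Summing over $j$ and using (4),

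$$4ne_*\ge\chi_0^2-ka^2\ge\chi_0^2/2,\qquad\text{so}\qquad e_*\ge\frac{\chi_0^2}{32k}.\tag{5}$$

**Step 3: the kernel.** Let $K_j$ keep the first $j$ coordinates and redraw the others from their conditional law under $\pi$. For an integer $r\ge2$, let $K$ apply $K_j$ with probability $r^{-2(n-j)}$ for $0\le j<n$, and the identity $K_n$ otherwise. This is a reversible block Gibbs sampler.

Put $t_j=r^{2(n-j)+1}$ for $0\le j\le n$. In $t_j$ steps, some $K_l$ with $l<j$ is used with probability at most $2/r$. If $j<n$, then $K_j$ is used with probability at least $1-e^{-r}$. Since $K_jK_l=K_lK_j=K_j$ for $l\ge j$, we get $K^{t_j}\to K_j$ as $r\to\infty$. Consequently

$$\psi_{t_j}\to\frac{\mathrm d\pi}{\mathrm d(\mu_0K_j)}=N_j,$$

uniformly on the finite state space.

**Step 4: conclusion.** Consider any scheme. With probability at least $1-2^{k+1}/r$, no chain changes its first $j$ coordinates up to time $t_j$. On this event, harmonization only mixes chains that started with the same first $j$ coordinates. It therefore preserves the mean weight of each such class. Jensen's inequality within the classes gives, on this event,

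$$\frac1M\sum_i\{w_{t_j}^i-N_j(X_{t_j}^i)\}^2\ge\mathbb E[e_j^2\mid\mathcal G_0].$$

All these quantities are bounded. By Step 3 and Lemma 2.2, $G(t_j)\ge\mathbb Ee_j^2-o(1)$ as $r\to\infty$, uniformly over $j$ and over schemes. For large $r$, (5) gives the result. ∎

## D. Proof of Proposition 4.5 (Cost of coalescence)

We count light edges, as in Sleator and Tarjan (1983). In each cluster of $\mathcal C_{t_j}$, mark one largest cluster of $\mathcal C_{t_{j-1}}$. Let $E_j$ be the event that $I$ is not in a marked cluster. On $E_j$, the cluster of $I$ at least doubles in size between $t_{j-1}$ and $t_j$. Hence

$$\sum_j\mathbb P(E_j)\le\log_2M.\tag{6}$$

Fix $j$. Let $Z$ be $Z_j$ evaluated on chain $I$, and let $e_t=w_t^I-\psi_t(X_t^I)$. Write $\langle\cdot\rangle$ for conditional expectation given the whole scheme and the cluster of $I$ at time $t_j$. This is the average over that cluster.

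Coalescence gives $\langle w^I_{t_{j-1}}\rangle=w^I_{t_j}$. So $\langle Z\rangle=e_{t_j}-\langle e_{t_{j-1}}\rangle$, and $\mathbb E|\langle Z\rangle|\le2\sqrt\varepsilon$. Since $Z$ is constant on the marked cluster,

$$\langle|Z|\mathbf 1_{E_j^c}\rangle=|\langle Z\mathbf 1_{E_j^c}\rangle|\le|\langle Z\rangle|+\langle|Z|\mathbf 1_{E_j}\rangle.$$

Taking expectations and using the Cauchy–Schwarz inequality,

$$\mathbb E|Z|\le2\sqrt\varepsilon+2\{\mathbb EZ^2\,\mathbb P(E_j)\}^{1/2}.$$

Solve for $\mathbb P(E_j)$ and substitute in (6). ∎

## E. Proof of Theorem 4.6 (Total variation)

**Upper bound.** Take $(Y,Y',\tau)$ as in (1), with $Y$ started from $\mu_0$ and $Y'$ from $\pi$. Let $P$ be the law of the path $Y$. Viewing $\psi_0$ as a function of the initial state, the law of $Y'$ is $\psi_0P$.

The paths coincide on $\{\tau=0\}$, so

$$(\psi_0-1)P=\mathbb P(Y'\in\cdot\,,\tau>0)-\mathbb P(Y\in\cdot\,,\tau>0).$$

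Both measures on the right have mass $\mathrm{TV}(\pi,\mu_0)$. By minimality of the Jordan decomposition, they equal $(\psi_0-1)_+P$ and $(1-\psi_0)_+P$ respectively.

On $\{\tau>0\}$, the numbers $\alpha=\psi_0(Y'_0)-1$ and $\beta=1-\psi_0(Y_0)$ are therefore positive almost surely, and $\alpha+\beta\le L$. Define

$$Q=(\alpha^{-1}+\beta^{-1})\mathbf 1\{\tau>0\}\,\mathbb P,\qquad q=\frac{\beta}{\alpha+\beta}.$$

The measure $Q$ has mass $\mu_0(\psi_0\ne1)$. The scheme is as follows.

- With probability $\mu_0(\psi_0=1)$, all chains follow one path drawn from $P(\cdot\mid\psi_0=1)$.
- Otherwise, draw $(Y,Y',\tau)$ from $Q$, normalized. Draw $B\in\{\lfloor Mq\rfloor,\lceil Mq\rceil\}$ with mean $Mq$. A uniformly chosen set of $B$ chains follows $Y'$, and the others follow $Y$. The clusters are singletons before $\tau$, and there is one cluster from $\tau$ onwards.

We have $q(\alpha^{-1}+\beta^{-1})=\alpha^{-1}$ and $(1-q)(\alpha^{-1}+\beta^{-1})=\beta^{-1}$. Hence each chain has law $P$.

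The first case contributes nothing to $H_{\rm TV}(t)$. In the second case, before $\tau$, the conditional mean of $|w_t^I-1|/2$ is

$$\frac{q\alpha+(1-q)\beta}{2}=\frac{1}{\alpha^{-1}+\beta^{-1}}.$$

Its $Q$-integral over $\{\tau>t\}$ is $\mathbb P(\tau>t)=\mathrm{TV}(\pi,\mu_t)$.

From $\tau$ onwards, the common weight is $1+(B-Mq)(\alpha+\beta)/M$. The conditional mean of $|B-Mq|$ is at most $1/2$, so this part contributes at most $L/(4M)$.

**Lower bound.** On $\{0,1\}$, take

$$\mu_0(\{1\})=\frac1{2M},\qquad\psi_0(x)=1+L\Big(x-\frac1{2M}\Big),\qquad K(x,\cdot)=\pi .$$

Then $\mu_1=\pi$. In any cluster at time $1$, the fraction of chains that started at $1$ is either $0$ or at least $1/M$. Thus $|w_1^i-1|\ge L/(2M)$ for every $i$, and $G_{\rm TV}(1)\ge L/(4M)$. ∎

## F. Proof of Theorem 4.7 (Neighbour pairing)

Let $\bar w_t^i$ be the mean weight in the cell occupied by chain $i$ at time $t$, and put $c_t=\mathbb E(\bar w_t^I-1)^2$.

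**Step 1: contraction towards the cell means.** Consider a cell containing $n\ge2$ chains. Let $S$ be the sum of the squared deviations of their weights from the cell mean.

A meeting of $i$ and $j$ lowers $\sum_l(w^l-1)^2$ by $(w^i-w^j)^2/2$. For a uniformly chosen pair, this has mean $S/(n-1)$. The expected decrease in the cell is therefore at least $p\lfloor n/2\rfloor S/(n-1)\ge pS/2$.

The sum of $S$ over all cells has expectation $M\{H(t)-c_t\}$. Hence

$$H(t+1)\le(1-p/2)H(t)+(p/2)\,c_t.\tag{7}$$

**Step 2: truncation.** Fix $t$. Let $\phi=\min(\psi_0,L)$ and $\theta=\|\psi_0-\phi\|_{L^2(\mu_0)}$. Define $v_s^i$ and $\bar v_s^i$ like $w_s^i$ and $\bar w_s^i$, with the same clusters, but starting from $\phi(X_0^i)$. For each cell $A$ with $\mu_t(A)>0$, put $\phi_A=\mathbb E[\phi(X_0)\mid X_t\in A]$. Let $A^I$ be the cell of $X_t^I$.

Averaging and conditioning are $L^2$ contractions, so

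$$\|\bar w_t^I-\bar v_t^I\|_2\le\theta,\qquad\|\phi_{A^I}-1\|_2\le(\chi_t^2)^{1/2}+\theta.\tag{8}$$

It remains to bound $\mathbb E(\bar v_t^I-\phi_{A^I})^2=\sum_A\mathbb E[U_A^2/N_A]$, where $0/0=0$ and

$$N_A=\frac1M\sum_i\mathbf 1_A(X_t^i),\qquad U_A=\frac1M\sum_i(v_t^i-\phi_A)\mathbf 1_A(X_t^i).$$

**Step 3: fluctuations in one cell.** For $s\le t$, put $h_s=K^{t-s}\mathbf 1_A$ and

$$V_s=\frac1M\sum_i(v_s^i-\phi_A)h_s(X_s^i),$$

so that $V_t=U_A$. Harmonization only mixes chains in the same state, which gives

$$V_{s+1}-V_s=\frac1M\sum_i(v_s^i-\phi_A)\{h_{s+1}(X_{s+1}^i)-h_s(X_s^i)\}.$$

Given the past and the pairing, the summands are centred, and they form independent groups of at most two. Also $|v_s^i-\phi_A|\le L$. Thus $(V_s)$ is a martingale, and

$$\mathbb E(V_{s+1}-V_s)^2\le\frac{2L^2}{M}\{\mu_{s+1}(h_{s+1}^2)-\mu_s(h_s^2)\}.$$

By the definition of $\phi_A$, $V_0$ is an average of independent centred terms, so $\mathbb EV_0^2\le L^2\mu_0(h_0^2)/M$. Summing over $s$ gives $\mathbb EU_A^2\le2L^2\mu_t(A)/M$. The same argument, with $1$ in place of $v_s^i-\phi_A$, gives $\operatorname{Var}(N_A)\le2\mu_t(A)/M$.

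Since $|U_A|\le LN_A$, we have $\mathbb E[U_A^2/N_A]\le L^2\mu_t(A)$. Chebyshev's inequality also gives

$$\mathbb E\frac{U_A^2}{N_A}\le\frac{2\,\mathbb EU_A^2}{\mu_t(A)}+\frac{L^2\mu_t(A)}2\,\mathbb P\Big(N_A<\frac{\mu_t(A)}2\Big)\le\frac{8L^2}M.$$

**Step 4: conclusion.** Let $\eta=L\kappa_{M,t}^{1/2}+2\theta$. By (8) and Step 3, applied at each time $s\le t$, we have $c_s^{1/2}\le(\chi_s^2)^{1/2}+\eta$. Iterating (7) from $H(0)=\chi_0^2$ gives

$$H(t)\le\mathbb E\big\{(\chi^2_{(t-\Gamma)_+})^{1/2}+\eta\big\}^2 .$$

Minkowski's inequality proves the first claim. For fixed $t$, $\kappa_{M,t}\to0$ by dominated convergence. Letting $M\to\infty$ and then $L\to\infty$ proves the second. ∎

## G. Proof of Theorem 4.9 (Lower bound for sequential schemes)

Let $q$ be a large prime. The constants in $O(1/q)$ depend only on $m$, $T$ and $d_1,\dots,d_T$.

**Step 1: the kernel.** A state is a list $(z_1,\dots,z_T)$ of blocks $z_s=(a_s,b_s)\in\mathbb F_q^2$. With $U$ uniform on $\mathbb F_q$, one step is

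$$(z_1,\dots,z_T)\mapsto\big(z_2,\dots,z_T,(U,a_1U+b_1)\big).$$

The uniform law $\pi$ is invariant. Each $K(x,\cdot)$ is uniform on $q$ states. Distinct lines share at most one point, so for $x\ne y$ the supports of $K(x,\cdot)$ and $K(y,\cdot)$ share at most one state. Under any coupling, two chains in different states therefore meet at the next step with probability at most $1/q$.

**Step 2: the initial law.** For $1\le s\le T$, let $A_s$ be the set on which $s$ is the last index with $a_s=0$. Let $A_0$ be the set on which there is no such index. Then

$$\pi(A_s)=q^{-1}(1-1/q)^{T-s}\quad(s\ge1),\qquad\pi(A_0)=(1-1/q)^T.$$

Set $\psi_0=h_s:=1+qd_s$ on $A_s$ for $s\ge1$. On $A_0$, give $\psi_0$ the constant value $h_0$ for which $\mu_0=\pi/\psi_0$ is a probability measure.

Under $\mu_0$, the $b_s$ are uniform and independent of each other and of $a_1,\dots,a_T$. At time $t\le T$, the $t$ new blocks and the remaining $b_s$ are thus jointly uniform and independent of $a_1,\dots,a_T$. It follows that $\psi_t(X_t)$ is the likelihood ratio of $(a_{t+1},\dots,a_T)$.

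This ratio equals $h_s$ when $X_0\in A_s$ with $s>t$. On the remaining set $R=A_0\cup\dots\cup A_t$, it equals $\pi(R)/\mu_0(R)=1+O(1/q)$. Hence $\mu_T=\pi$ and

$$\chi_t^2=\pi(\psi_t)-1=\sum_{s>t}d_s+O(1/q).\tag{9}$$

**Step 3: the weights.** By linearity, $w_t^I=\sum_{s=0}^Tu_{s,t}$, where $u_{s,t}\ge0$ is the harmonized value of chain $I$ for the initial values $h_s\mathbf 1_{A_s}(X_0^i)$. Thus

$$1+H(t)\ge\sum_{s=0}^T\mathbb Eu_{s,t}^2 .$$

Means are preserved, so $\mathbb Eu_{0,t}^2\ge\pi(A_0)^2=1-O(1/q)$. For $s\ge1$ we start from $\mathbb Eu_{s,0}^2=h_s\pi(A_s)=d_s+O(1/q)$ and follow three stages.

- Up to time $s-1$, the indicator $\mathbf 1_{A_s}(X_0^i)$ is a function of the current state. Harmonization therefore leaves this component unchanged.
- At time $s$, the value of a chain changes only if it meets a member of its group that was in a different state at time $s-1$. Given $\mathcal F_{s-1}$, this has probability at most $(m-1)/q$.
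- At each later time, nonnegative numbers are averaged over clusters of size at most $m$. This divides their sum of squares by at most $m$.

Therefore

$$H(t)\ge\sum_{s=1}^Tm^{-(t-s)_+}d_s-O(1/q),$$

uniformly in $t$, $M$ and the scheme. By (9), $\Delta_s=d_s+O(1/q)$. Subtract (9) from the last display and take $q$ large. ∎

## H. Proof of Proposition 5.1 (Gaussian example)

Here $\mu_t=\mathcal N(\rho^t,1)$. Put $u_t=\rho^{2t}$. The centred Gaussian process $-\rho^t(X_t-\rho^t)$ has covariance $\min(u_s,u_t)$. Jointly in $t$, we may therefore write

$$\psi_t(X_t)=\exp(W_{u_t}-u_t/2)$$

for a standard Brownian motion $W$.

**Part 1.** An initial pair, started at independent points $x,y\sim\mu_0$, stays paired and keeps its weights until it meets. By the coupling inequality and the concavity of $\Phi$ on $[0,\infty)$, it has not met by time $t$ with probability at least

$$\mathrm{TV}\{K^t(x,\cdot),K^t(y,\cdot)\}\ge2\Phi(\rho^t|x-y|/2)-1\ge\rho^t\{2\Phi(|x-y|/2)-1\}.$$

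Hence $H(t)\ge c_0\rho^t$, where

$$c_0=\mathbb E\big[(\psi_0(x)-1)^2\{2\Phi(|x-y|/2)-1\}\big]\in(0,2)$$

does not depend on $\rho$. Also $\chi_t^2\le2\rho^{2t}$. Since $\rho\ge1/2$, some $t$ has $c_0/8\le\rho^t\le c_0/4$, and then $G(t)\ge c_0^2/16$.

**Part 2.** The upper bound is Theorem 4.1. For the lower bound, note that $u_t$ decreases from $1$ to $0$ in steps of at most $\varepsilon/20$. For small $\varepsilon$ we can thus choose $t_0<\dots<t_n$, with $n\ge1/(66\varepsilon)$, such that each $\delta_j=u_{t_{j-1}}-u_{t_j}$ lies in $[64\varepsilon,65\varepsilon]$. By independence of Brownian increments,

$$\mathbb E|Z_j|=2\{2\Phi(\sqrt{\delta_j}/2)-1\}\ge\tfrac34\sqrt{\delta_j},\qquad\mathbb EZ_j^2=e^{u_{t_{j-1}}}-e^{u_{t_j}}\le e\,\delta_j .$$

Since $2\sqrt\varepsilon\le\sqrt{\delta_j}/4$, each term in Proposition 4.5 is at least $1/(16e)$. So $\log_2M\ge n/(16e)$.

**Part 3.** Assumption 1 holds with $p=2\Phi(-1/2)>0.6$. We have $\Delta_s\le e(1-\rho^2)$, so

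$$\bar\chi_t^2-\chi_t^2\le\frac{2e}{0.6}\cdot\frac{\varepsilon}{20}<\frac\varepsilon2 .$$

At each time $s$, there are $O\{(\varepsilon^{-1}\log M)^{1/2}\}$ cells within distance $(2\log M)^{1/2}$ of $\rho^s$. The other cells have total $\mu_s$-mass at most $1/M$. For $M\ge\varepsilon^{-3}$, this gives

$$\sup_t\kappa_{M,t}=O\big\{\varepsilon^{5/2}\log^{1/2}(1/\varepsilon)\big\}.$$

Take $L=\varepsilon^{-1/5}$. Then $L\kappa_{M,t}^{1/2}=o(\varepsilon)$. Since $\psi_0(X_0)$ is lognormal, we also have

$$\|(\psi_0-L)_+\|_{L^2(\mu_0)}\le L^{-6}\|\psi_0^7\|_{L^2(\mu_0)}=o(\varepsilon).$$

Finally $\bar\chi_t^2\le\chi_0^2=e-1$. Theorem 4.7 now gives $\sup_tG(t)\le\varepsilon/2+o(\varepsilon)$, which is at most $\varepsilon$ for small $\varepsilon$. ∎
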